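# Hardness of 2-Kemeny in Structured Domains via an Exact Formula

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The 2-Kemeny problem asks how many swaps of adjacent candidates are needed to leave an election with at most two distinct votes. Faliszewski, Sornat, Szufa, and Wąs proved that it is NP-complete even for elections that are both single-peaked and balanced group-separable. Their proof rests on Feige's hardness theorem for hypercube 2-segmentation. We give a direct counting proof: from a graph we build an election whose 2-Kemeny score is an explicit affine function of the size of a maximum cut. The same construction (1) reproves their hardness results for caterpillar group-separable elections and for elections single-peaked on efficiently computable connected graphs, and (2) needs only linearly many candidates.

## 1 Introduction

In an *ordinal election*, each voter ranks all the candidates, and a *structured domain* specifies which rankings may be cast. The *$k$-Kemeny score* measures how well $k$ rankings can summarize the election: each voter pays the swap distance to the nearest of them, and we minimize the total [Faliszewski et al., 2023]. For single-peaked or group-separable votes, the case $k=1$ is easy. The main hardness theorem of Faliszewski et al. [2025] says that the case $k=2$ is NP-complete, even if both restrictions hold at once.

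Their proof rewrites binary strings as votes. The hardness itself comes from Hypercube 2-Segmentation (H2S), the problem of clustering binary strings around two centers. Feige [2014] proved H2S hard by a reduction from Max-Cut, which has three parts:

1. Each vertex and each edge is replaced by a large number $M$ of copies, and the vertex-edge blocks that should carry no information are filled with Hadamard matrices.
2. A norm estimate bounds the error caused by these blocks, and $M$ is chosen so that the errors cannot close the gap between yes- and no-instances.
3. A clustering may separate copies of the same vertex, so it gives only a fractional cut, which has to be rounded.

We give a proof with no vertex copies, no error terms, and no rounding.

### 1.1 Our Contributions

First, we prove the theorem of Faliszewski et al. [2025] in full, using only the NP-hardness of Max-Cut. We append a binary counter to the votes and let it run through all its values. As a result, the benefit that a ranking brings to the voters is a sum of triangular numbers. These numbers count vertices and pairs of vertices, and only the pairs that are edges have counts that depend on the ranking. This gives an exact formula for the score.

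Second, we reprove their other two hardness results for $k=2$. For caterpillar group-separable elections, we replace their large set of dummy candidates by an encoding that scales distances exactly. For elections single-peaked on efficiently computable connected graphs, we replace their case analysis by the fact that a tree has two leaves.

Third, our elections have linearly many candidates in the number of vertices. Hence, under the Exponential Time Hypothesis (ETH), none of these three cases has an algorithm that is subexponential in the number of candidates and polynomial in the number of voters.

The main proof is given completely in Section 3.1, and the remaining proofs are in the appendix. We do not revisit the Euclidean, algorithmic, or experimental results of Faliszewski et al. [2025].

### 1.2 Related Work

The closest works are those of Faliszewski et al. [2025] and Feige [2014]. From the former we take the encoding of bits by pairs of candidates and the description of caterpillar votes by up-or-down choices. From the latter we take the idea of giving opposite bits to the endpoints of an edge and Hadamard patterns to the other vertices. To our knowledge, the use of the counter and the resulting exact reduction are new. For a graph with $n$ vertices and $f$ edges, Feige's strings have length $\Theta(n^2f^3)$, which he lowers to $O(n^2f)$ using the inapproximability of Max-Cut. Ours have length below $4n$.

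H2S is due to Kleinberg et al. [1998]. Roth and Viswanathan [2008], Dan et al. [2015], and Gillis and Vavasis [2018] proved hardness for closely related problems on binary matrices. In particular, the proof of Gillis and Vavasis has the same three parts as Feige's. Recently, Peters [2026] and Madarasi [2026] showed that the case $k=1$ is NP-hard for three unrestricted votes. This does not transfer to single-peaked or group-separable votes, where that case is easy.

Our other tools are standard: the optimality of majority centers, the pairwise independence of parities (see, e.g., Luby and Wigderson [2006]), and the fact that summing consecutive shifts of $\max(x,0)$ gives a quadratic.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $p^+=\max(p,0)$. For binary strings $x$ and $y$ of equal length, $\mathrm{ham}(x,y)$ counts the positions $j$ with $x[j]\ne y[j]$. For rankings $r$ and $r'$, the *swap distance* $\mathrm{swap}(r,r')$ counts the pairs of candidates that they order differently.

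### 2.1 Elections

An *election* is a pair $E=(C,V)$, where $C$ is a candidate set and $V$ is a list of rankings of $C$, called votes. The score of rankings $r_1,\dots,r_k$ is
$$\sum_{v\in V}\min_{i\in[k]}\mathrm{swap}(v,r_i).$$
Its minimum over all choices of $k$ rankings of $C$ is the *$k$-Kemeny score* $\kappa_E(k)$.

**Definition 2.1.** An instance of $k$-Kemeny consists of an election $E$ and integers $k$ and $q$. The question is whether $\kappa_E(k)\le q$.

### 2.2 Structured Domains

The following domains restrict the votes. The rankings $r_1,\dots,r_k$ remain arbitrary.

**Single-Peaked Domain (SP).** We fix an order $\lhd$ of the candidates, called the axis. A vote is SP if each of its prefixes is an interval of the axis.

**Group-Separable Domains (GS).** We fix a rooted binary tree whose leaves are the candidates. A vote is GS if it is the left-to-right order of the leaves for some choice of the order of the two children at each internal node. We speak of **GS/bal** (balanced) if all levels of the tree but the last are full. We speak of **GS/cat** (caterpillar) if every internal node has a leaf child.

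**Single-Peaked on a Graph Domains (SP/G).** For each candidate set we fix a connected graph $G$ on it, computable in polynomial time. A vote is SP/G if each of its prefixes induces a connected subgraph of $G$.

## 3 Computational Complexity of 2-Kemeny

For $k=2$ the problem is in NP, because we can guess two rankings and compute their score. For hardness, we reduce from the following NP-complete problem [Garey et al., 1976].

**Definition 3.1.** For a loopless graph $H=(U,F)$, possibly with parallel edges, and for $y\in\{0,1\}^U$, let $\mathrm{cut}(y)$ be the number of edges whose endpoints get different bits in $y$. Let $\mathrm{maxcut}(H)=\max_y\mathrm{cut}(y)$. In Max-Cut we are given $H$ and an integer $c$, and the question is whether $\mathrm{maxcut}(H)\ge c$.

### 3.1 Intractability for SP and GS/bal

**Theorem 3.1** (Faliszewski et al. [2025, Theorem 3.1])**.** *For $k=2$, the $k$-Kemeny problem is NP-complete on elections that are simultaneously SP and GS/bal.*

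*Proof.* For a binary string $x$ of length $d$, let $\rho(x)$ be the ranking
$$\{a_1,b_1\}\succ\{a_2,b_2\}\succ\cdots\succ\{a_d,b_d\}$$
in which $a_j\succ b_j$ exactly if $x[j]=1$. Then $\mathrm{swap}(\rho(x),\rho(x'))=\mathrm{ham}(x,x')$. All these rankings are SP for the axis $a_d\lhd\cdots\lhd a_1\lhd b_1\lhd\cdots\lhd b_d$. They are also GS/bal: take a balanced tree with $d$ leaves and give its $j$-th leaf the children $a_j$ and $b_j$.

**The election.** Let $H=(U,F)$ be a graph with at least one edge, and orient its edges arbitrarily. Let $N=2^\ell$ be the smallest power of two greater than $|U|$, so $N\ge4$. We add isolated vertices until there are $n=N-1$ vertices, and identify them with the nonzero vectors of $\mathbb F_2^\ell$.

For $y\in\{0,1\}^U$ and $z\in\{0,1\}^\ell$, write down $y$ and then, for each $i\in[\ell]$, write $2^{i-1}$ copies of $z[i]$. This second part is the *counter*, and the whole string has length $d=2n$. We denote its image under $\rho$ by $r(y,z)$, and we call such rankings *regular*.

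For an edge $e=(u,u')$ and a vector $s\in\mathbb F_2^\ell$, define $x_{e,s}\in\{0,1\}^U$, with arithmetic modulo 2, by
$$x_{e,s}[w]=s\cdot w\quad\text{for }w\ne u',\qquad\qquad x_{e,s}[u']=1+s\cdot u .$$
The election $E=(C,V)$ has one vote $r(x_{e,s},t)$ for each $e\in F$, $s\in\mathbb F_2^\ell$, and $t\in\{0,1\}^\ell$. It has $4n$ candidates and $|F|N^2$ votes, and it is computable in polynomial time. We will show that
$$\kappa_E(2)=n|V|-2A|F|-N\cdot\mathrm{maxcut}(H),\qquad\text{where } A=n\cdot\tfrac N2+\left(\tbinom n2-1\right)\cdot\tfrac N4. \tag{1}$$
The theorem then follows by taking $q=n|V|-2A|F|-Nc$.

**Step 1: Regular rankings suffice.** Given two rankings, split the voters into two groups by assigning each to a nearest one. For each group, take the positionwise majority of its strings, breaking ties toward 0, and apply $\rho$. Copies of a counter bit have the same majority, so the resulting ranking is regular. On every pair of candidates it agrees with at least half of the group, so no ranking has a smaller total distance to the group. Hence we can replace both rankings by regular ones without increasing the score.

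**Step 2: The two rankings can be evaluated separately.** For all numbers $p$ and $p'$ we have
$$\min(p,p')=n-\max(n-p,\,n-p')\ \ge\ n-(n-p)^+-(n-p')^+,$$
with equality if $p+p'=2n$. Define the *gain* of a ranking $r$ as
$$g(r)=\sum_{v\in V}\big(n-\mathrm{swap}(v,r)\big)^+ .$$
Summing over the votes, we see that the score of $r$ and $r'$ is at least
$$n|V|-g(r)-g(r'). \tag{2}$$
If $r$ and $r'$ encode complementary strings, then each vote's distances to them add up to $2n$, so their score equals (2).

**Step 3: The gain counts cut edges.** Fix a regular ranking $r(y,z)$, an edge $e=(u,u')$, and a vector $s$. Let $\alpha$ be the number of vertices on which $x_{e,s}$ agrees with $y$. The distance from the vote $r(x_{e,s},t)$ to $r(y,z)$ is
$$(n-\alpha)+\sum_{i\,:\,t[i]\ne z[i]}2^{i-1}.$$
As $t$ varies, the last sum takes each of the values $0,1,\dots,n$ exactly once. So these $N$ votes contribute
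$$\sum_{j=0}^{n}(\alpha-j)^+=\alpha+\binom{\alpha}{2}$$
to the gain. This is the number of one- and two-element sets of vertices on which $x_{e,s}$ agrees with $y$.

To sum over $s$, we count how many vectors $s$ give agreement on each such set. Agreement at a vertex $w$ is one linear equation in $s$. Its coefficient vector is $w$ if $w\neq u'$, and $u$ if $w=u'$. Therefore:

- A single vertex is counted $N/2$ times.
- A pair other than $\{u,u'\}$ is counted $N/4$ times, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent.
- The pair $\{u,u'\}$ requires $s\cdot u=y[u]$ and $s\cdot u=1+y[u']$. It is counted $N/2$ times if $y$ cuts $e$, and never otherwise.

The first two cases add up to $A$. Summing over the edges gives
$$g(r(y,z))=A|F|+\tfrac N2\cdot\mathrm{cut}(y).$$

By Step 1 and (2), the right-hand side of (1) is a lower bound on $\kappa_E(2)$. To attain it, take $r(y,z)$ for a maximum cut $y$ and any $z$, together with the regular ranking of the complementary string. Complementing $y$ does not change its cut, so this proves (1). ∎

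**Remark 3.1.** For $n=3$ and a single edge, formula (1) gives $48-16-4=28$. Indeed, if $y$ cuts the edge, then the 16 votes lie at distances $0,1,\dots,6$ from $r(y,z)$ with multiplicities $1,2,3,4,3,2,1$. Together with its complement, this ranking has score $0+2+6+12+6+2+0=28$.

**Remark 3.2.** Read for the strings rather than for their images under $\rho$, the same three steps prove Feige's theorem that H2S is NP-hard.

### 3.2 Intractability for GS/cat and SP/G

In a caterpillar tree with $2d+1$ leaves, the internal nodes control $1,2,\dots,2d$ pairs of candidates, respectively. If we match the first node with the last, the second with the second-to-last, and so on, we obtain $d$ switches of equal weight. These can play the role of the pairs $\{a_j,b_j\}$.

**Theorem 3.2** (Faliszewski et al. [2025, Theorem 3.2])**.** *For $k=2$, the $k$-Kemeny problem is NP-complete on GS/cat elections.*

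For SP/G we need no new election. After renaming its candidates, the one from Theorem 3.1 is single-peaked on any given connected graph with $4n$ vertices.

**Theorem 3.3** (Faliszewski et al. [2025, Theorem 3.3])**.** *Fix an SP/G domain, given by polynomial-time computable connected graphs. For $k=2$, the $k$-Kemeny problem is NP-complete on elections from this domain.*

The small number of candidates also gives a quantitative bound.

**Corollary 3.4.** *Assume ETH. For each class of elections in Theorems 3.1–3.3, no algorithm solves 2-Kemeny on this class in time $2^{o(|C|)}\cdot|V|^{O(1)}$.*

## 4 Conclusions

The hardness of 2-Kemeny in the SP, GS/bal, GS/cat, and SP/G domains follows from a single counting identity. The counter makes the gain of a ranking quadratic in its agreements with the votes, so pairwise independence determines the gain exactly. It would be interesting to see whether the same device simplifies other hardness proofs for clustering binary data.

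## A Missing Proofs

Throughout, $d=2n$ is the length of the strings in the proof of Theorem 3.1.

### A.1 Proof of Theorem 3.2

Take the caterpillar tree on $c_0,\dots,c_{2d}$ in which, for each $i\in[2d]$, the sibling subtree of $c_i$ has leaves $c_0,\dots,c_{i-1}$. A vote for this tree is given by choosing, for each $i\in[2d]$, whether $c_i$ goes above or below all of $c_0,\dots,c_{i-1}$. This choice controls exactly $i$ pairs of candidates.

For $x\in\{0,1\}^d$, let $\rho'(x)$ be the vote in which, for each $j\in[d]$, both $c_j$ and $c_{2d+1-j}$ go above if $x[j]=1$, and both go below otherwise. Every pair of candidates is controlled by one position of $x$, and every position controls $2d+1$ pairs. Thus
$$\mathrm{swap}(\rho'(x),\rho'(x'))=(2d+1)\cdot\mathrm{ham}(x,x').$$

Build the election of Theorem 3.1 with $\rho'$ in place of $\rho$. Step 1 still applies, because the order of each pair depends on a single position. All distances between regular rankings are multiplied by $2d+1$. Hence the 2-Kemeny score is $2d+1$ times the value in (1), and we scale $q$ by the same factor. ∎

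### A.2 Proof of Theorem 3.3

Let $G$ be the domain's graph on $2d$ candidates, and let $T_d$ be a spanning tree of $G$. For $j=d,d-1,\dots,1$, choose two leaves of $T_j$, name them $a_j$ and $b_j$, and delete them to obtain $T_{j-1}$. This is possible because each $T_j$ with $j\ge1$ is a tree on $2j\geq 2$ vertices.

Every nonempty prefix of a ranking $\rho(x)$ is the vertex set of some $T_j$, possibly without one of the leaves $a_j$ and $b_j$. So it induces a connected subgraph of $G$. The election of Theorem 3.1 is therefore SP/G, and (1) applies unchanged. ∎

### A.3 Proof of Corollary 3.4

We use the following standard fact: under ETH, Max-Cut on graphs with $n_0$ vertices and $f$ edges cannot be solved in time $2^{o(n_0)}f^{O(1)}$. It follows from the sparsification lemma of Impagliazzo et al. [2001] and the linear-size reductions from 3-SAT through Not-All-Equal 3-SAT to Max-Cut [Papadimitriou, 1994, Chapter 9].

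For such a graph our construction has $N\le2n_0$. So each of the three elections has at most $4n+1<8n_0$ candidates and at most $4n_0^2f$ votes. An algorithm running in time $2^{o(|C|)}|V|^{O(1)}$ would contradict the fact above. ∎
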